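# ON THE HIDDEN PHASE IN THE ODE LIMIT OF STEERING SCHEMES WITH INTEGER INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Robbins–Monro schemes which steer a weighted average of integer vectors to a target $\alpha\in\mathbb R^d$ by switching, along cones, among finitely many finitely supported laws. Under a drift condition and for regular gains $\gamma_k$, we show that the limit dynamics contain hidden variables: one angle for each independent integer relation among $1,\alpha_1,\dots,\alpha_d$. If the noise is also aperiodic, the limit is an ODE outside a null set of angles, and the gain $1/k$ always yields convergence. By contrast, if $d\ge2$ and $1/\gamma_{k+1}-1/\gamma_k$ has a limit other than $1$, then all such schemes converge if and only if there is no integer relation. The same mechanism affects the Frank–Wolfe algorithm with its standard open-loop step, applied to least squares on a simplex. Its iterates diverge for an explicit $2\times4$ matrix. With integer data and a prescribed first vertex, they can approximate an arbitrary Lipschitz flow on a bounded region, and their convergence is undecidable.

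## 1. INTRODUCTION

A steering policy meets long-run average constraints by selecting its next action from the current constraint error. Ma and Makowski [13] analyzed the resulting stochastic approximation for one constraint, two input laws and the gain $1/k$. Although its drift is discontinuous, they proved that the iterates converge, as does the fraction of time during which each law is used. They left the ODE limit on the discontinuity to an informal description.

With two laws, the constraint itself determines the limiting fractions. With several constraints and many laws it does not. The differential inclusion limits of [2,6] then allow every mixture which keeps the error at zero, and the question is which mixture the scheme follows. The answer is known to depend on details of the switching [12], and a selection rule for gradient schemes is discussed in [5]. For random walks with piecewise homogeneous steps, the classical answer is to average against the stationary law of the rescaled error [8,10]; see [16] for the case of two laws on the line. One is led to expect an ODE for the original variables, with an averaged right-hand side.

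We show that this expectation is wrong for integer inputs, and we identify what is missing. The rescaled error moves on a coset of the closed group generated by its increments, and its stationary law depends on that coset, which we call the *phase*. For the gain $1/k$ the phase is frozen. For the other usual gains, consecutive inputs carry slightly different weights, and the phase moves on the time scale of the ODE. The results are as follows.

* For finitely supported integer inputs, under Blackwell's drift condition and for regular gains, we obtain the joint limit dynamics of the phase and the iterates (Theorem 3.4). For aperiodic noise this is an ODE outside a null set of phases. On that null set we obtain only an inclusion.
* Under the same assumptions, aperiodicity included, the iterates converge if $\gamma_k=1/k$ or if $1,\alpha_1,\dots,\alpha_d$ are rationally independent (Theorem 4.1). For every other target with $d\ge2$, there is a scheme which diverges a.s. for all regular gains with $\lim_k(1/\gamma_{k+1}-1/\gamma_k)\ne1$ (Theorem 4.2).
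* The Frank–Wolfe algorithm for least squares on a simplex is a noiseless steering scheme. With its standard step, its iterates diverge on a problem with four unknowns (Theorem 5.1). From a prescribed first vertex, it can follow a prescribed ODE to any accuracy, and no algorithm can decide from the data whether it converges (Theorem 5.3).

Divergence of Frank–Wolfe iterates was first shown by Bolte, Combettes and Pauwels [4], for several step rules. Their objectives are specially constructed smooth convex functions. Ours are quadratic with integer coefficients, and the cause of divergence is different. The link between Frank–Wolfe and greedy steering, or herding, comes from [1].

Three of our tools are borrowed. Averaging by occupation measures follows [10]. Reduction modulo a lattice is familiar for greedy rules with uniform weights, as in [7]. Counter machines were used in [9] to prove undecidability for constrained random walks. To our knowledge, the motion of the phase and its consequences are new.

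Section 2 defines the scheme and its phase. Section 3 derives the limit dynamics, Section 4 treats convergence, and Section 5 deals with the Frank–Wolfe algorithm.

Throughout, $\mathbf 1[E]$ is the indicator of $E$, $x^\pm=\max(\pm x,0)$, and $C$ is a finite constant which may change from line to line.

## 2. THE STEERING SCHEME AND ITS PHASE

Fix a target $\alpha\in\mathbb R^d$ and gains $0<\gamma_k\le1$. The inputs $(\nu(k),\varepsilon(k))$ take values in $\mathbb R^d\times\mathbb R^{d'}$ and are adapted to a filtration $\{\mathcal H_k\}$. From a nonrandom initial value, the iterates are generated by

$$
\begin{bmatrix}U(k+1)\\V(k+1)\end{bmatrix}=\begin{bmatrix}U(k)\\V(k)\end{bmatrix}+\gamma_{k+1}\begin{bmatrix}\nu(k+1)-U(k)\\ \varepsilon(k+1)-V(k)\end{bmatrix},\qquad k=0,1,\dots \tag{2.1}
$$

Here $\nu(k)$ is an integer cost minus the target, so $U(k)$ is the constraint error. The vector $V(k)$ records any other averages of interest, such as rewards or the frequencies with which the laws are used.

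Fix finitely many *switching hyperplanes* through the origin of $\mathbb R^d$. A *face* is a set obtained by prescribing the sign $+$, $0$ or $-$ of each of their defining linear forms. Let $C_1,\dots,C_K$ partition $\mathbb R^d$ into unions of faces, and define $I(k)$ by $U(k)\in C_{I(k)}$. We use the following conditions.

**(H1)** There are finitely supported laws $F_1,\dots,F_K$ such that, given $\mathcal H_k$, the pair $(\nu(k+1),\varepsilon(k+1))$ has law $F_{I(k)}$. The first marginal $\mu_i$ of $F_i$ is carried by $\mathbb Z^d-\alpha$.

We write $(m_i,g_i)$ for the mean of $F_i$.

**(H2)** For some inner product on $\mathbb R^d$, with norm $|\cdot|$, and some $c>0$, we have $\langle u,m_i\rangle\le-c|u|$ for all $u\in C_i$ and all $i$.

**(H3)** The gains are regular: $\sum_k\gamma_k^2<\infty$, and $1/\gamma_{k+1}-1/\gamma_k$ has a finite limit $\rho$.

**(H4)** The noise is aperiodic: the differences of points of $\bigcap_i\operatorname{supp}\mu_i$ generate $\mathbb Z^d$.

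Condition (H2) is a strict form of Blackwell's condition [3]. Condition (H3) implies $\sum_k\gamma_k=\infty$ and $\gamma_{k+1}/\gamma_k\to1$. It holds with $\rho=1$ for $\gamma_k=1/k$, with $\rho=1/2$ for $\gamma_k=2/(k+1)$, and with $\rho=0$ for $\gamma_k=k^{-a}$, $1/2<a<1$.

The rescaled error $Y(k):=U(k)/\gamma_k$ lies in $C_{I(k)}$ and satisfies

$$
Y(k+1)=Y(k)+\nu(k+1)+\lambda_k\gamma_kY(k),\qquad \lambda_k:=\frac1{\gamma_{k+1}}-\frac1{\gamma_k}-1\longrightarrow\lambda:=\rho-1. \tag{2.2}
$$

The *resonances* of the target form the group $\{n\in\mathbb Z^d:n\cdot\alpha\in\mathbb Z\}$. Let $r$ be its rank, and let $N$ be an $r\times d$ matrix whose rows are a basis of it. Thus $r=0$ means that $1,\alpha_1,\dots,\alpha_d$ are rationally independent, while $r=d$ means that $\alpha$ is rational. For $\phi\in\mathbb R^r$, set

$$
\Gamma(\phi):=\{y\in\mathbb R^d: Ny-\phi\in\mathbb Z^r\}.
$$

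By Kronecker's theorem, $\Gamma(0)$ is the closure of $\mathbb Z^d+\mathbb Z\alpha$. Each coset $\Gamma(\phi)$ is a discrete union of translates of $\ker N$, which we call its *sheets*. We call $\phi$ a *wall phase* if some switching hyperplane contains a sheet of $\Gamma(\phi)$. There are no wall phases if $r=0$. Otherwise they lie in countably many hyperplanes of $\mathbb R^r$.

The *phase* of the scheme is $\Phi(k):=N\big(Y(k)-\nu(1)-\dots-\nu(k)\big)$, and only its value modulo $\mathbb Z^r$ matters. Since $N\nu(k)\in\mathbb Z^r$, we have

$$
Y(k)\in\Gamma(\Phi(k))\qquad\text{and}\qquad \Phi(k+1)=\Phi(k)+\lambda_k\gamma_kNY(k). \tag{2.3}
$$

This change of variable removes the inputs from the recursion and exposes a slow motion.

A *stationary family at* $\phi$ is a collection $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ of nonnegative measures, with $\pi_i$ carried by $\overline{C_i}\cap\Gamma(\phi)$, such that $\pi:=\sum_i\pi_i$ is a probability measure and

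$$
\pi=\sum_i\pi_i*\mu_i. \tag{2.4}
$$

Then $\pi$ is invariant for the chain which, at $y$, selects the label $i$ with probability $(d\pi_i/d\pi)(y)$ and adds a step of law $\mu_i$. We set

$$
\bar y(\boldsymbol\pi):=\int y\,\pi(dy),\qquad \bar g(\boldsymbol\pi):=\sum_i\pi_i(\mathbb R^d)\,g_i .
$$

## 3. THE ODE LIMIT

Conditions (H1)–(H3) are in force in this section. Write $P_ih(y):=\int h(y+z)\,\mu_i(dz)$. We begin with moment bounds.

**Lemma 3.1.** *There are $\eta,C>0$, depending only on $c$ and on a bound for the inputs, such that every stationary family satisfies $\int e^{\eta|y|}\pi(dy)\le C$. Moreover, a.s., $U(k)\to0$ and*

$$
\sum_k\gamma_k^2(1+|Y(k)|)^b<\infty\qquad\text{for every }b>0. \tag{3.1}
$$

**Proof.** Let $y\in\overline{C_i}$ and $|w|\le c/2$. Put $\Delta=z+w$, where $z$ has law $\mu_i$, and let $B$ bound $|\Delta|$. We have

$$
|y+\Delta|-|y|\le\frac{\langle y,\Delta\rangle}{|y|}+\frac{B^2}{2|y|}.
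$$

By (H2), the left side has mean at most $-c/4$ when $|y|\ge 2B^2/c$, and its modulus is at most $B$. Since $e^x\le1+x+x^2$ for $|x|\le1$, there are $\eta>0$ and $\theta<1$ such that $\psi(y):=e^{\eta|y|}$ satisfies

$$
P_i\psi(y+w)\le\theta\psi(y)+C,\qquad y\in\overline{C_i},\quad |w|\le c/2. \tag{3.2}
$$

Iterate (3.2), with $w=0$, along the chain attached to a stationary family. Invariance and dominated convergence give $\int\min(\psi,M)\,d\pi\le C/(1-\theta)$ for every $M$. This proves the first claim.

Next, (H2) gives

$$
\mathbf E[|U(k+1)|^2\mid\mathcal H_k]\le(1-\gamma_{k+1})|U(k)|^2+C\gamma_{k+1}^2 .
$$

By the Robbins–Siegmund theorem [15], a.s. $|U(k)|^2$ converges and $\sum_k\gamma_{k+1}|U(k)|^2<\infty$. Hence $U(k)\to0$.

Let $\tau_n$ be the first $k\ge n$ with $|\lambda_kU(k)|>c/2$. By (2.2) and (3.2), $\mathbf E\big[\psi(Y(k))\mathbf 1[\tau_n\ge k]\big]$ is bounded over $k\ge n$. Thus (3.1) holds a.s. on $\{\tau_n=\infty\}$. The union of these events has probability one. ∎

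**Lemma 3.2.** *If $h$ is continuously differentiable and its gradient has polynomial growth, then the series*

$$
\sum_k\gamma_k\,(P_{I(k)}h-h)(Y(k))
$$

*converges a.s.*

**Proof.** By (2.2),

$$
h(Y(k+1))-h(Y(k))=(P_{I(k)}h-h)(Y(k))+D_{k+1}+E_k ,
$$

where $D_{k+1}$ is a martingale difference and, for some $b$,

$$
|D_{k+1}|\le C(1+|Y(k)|)^b,\qquad |E_k|\le C\gamma_k(1+|Y(k)|)^b .
$$

By (3.1), both $\sum_k\gamma_kD_{k+1}$ and $\sum_k\gamma_kE_k$ converge a.s. The left side, multiplied by $\gamma_k$, equals

$$
\gamma_{k+1}h(Y(k+1))-\gamma_kh(Y(k))+(\gamma_k-\gamma_{k+1})h(Y(k+1)).
$$

We have $|\gamma_k-\gamma_{k+1}|\le C\gamma_{k+1}^2$ by (H3), and $\gamma_kh(Y(k))\to0$ by (3.1). So these terms also form a convergent series. ∎

The next lemma shows that, for aperiodic noise, the phase is the only obstruction to uniqueness.

**Lemma 3.3.** *Assume (H4), and let $\phi\in\mathbb R^r$.*

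*(a) There is at most one stationary family at $\phi$ in which each $\pi_i$ is carried by the closure of $C_i\cap\Gamma(\phi)$.*

*(b) If $\phi$ is not a wall phase, there is exactly one stationary family $\boldsymbol\pi^\phi$ at $\phi$. The maps $\phi\mapsto\bar y(\boldsymbol\pi^\phi)$ and $\phi\mapsto\bar g(\boldsymbol\pi^\phi)$ are continuous on the set of such phases.*

**Proof.** Let $\boldsymbol\pi$ be a stationary family at $\phi$. By (2.4), the image of $\pi$ in $\mathbb R^d/\mathbb Z^d$ is invariant under translation by $-\alpha$. The multiples of $\alpha$ are dense in $\Gamma(0)/\mathbb Z^d$, so this image is the Haar probability $\kappa$ of the coset $\Gamma(\phi)/\mathbb Z^d$. Consequently, on any sheet, $\pi$ gives no mass to a hyperplane which does not contain that sheet.

It follows that $\pi$-almost every point has a neighborhood in $\Gamma(\phi)$ which lies in a single $C_i$. If $\phi$ is not a wall phase, it has such a neighborhood in $\mathbb R^d$. In either case (a) or (b), $\pi_i$ is therefore the restriction of $\pi$ to $C_i$. Thus $\pi$ is invariant for the kernel $P$ which equals $P_i$ on $C_i$.

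Let $\pi$ and $\pi'$ arise from two such families. Disintegrate $\pi-\pi'=\int\sigma_x\,\kappa(dx)$, where $\sigma_x$ is a signed measure of total mass zero on the countable fiber over $x$. Invariance gives $\sigma_xP^n=\sigma_{x-n\alpha}$ for a.e. $x$. Now $\|\sigma_xP^n\|\le\|\sigma_x\|$ in total variation, and the two sides have the same integral. Hence they are equal for a.e. $x$ and all $n$.

Suppose $\sigma_x\ne0$, and pick a positive atom $y$ and a negative atom $y'$. Since $y'-y\in\mathbb Z^d$, condition (H4) gives

$$
y+a_1+\dots+a_n=y'+a_1'+\dots+a_n'
$$

for some points $a_l,a'_l$ in the support of every $\mu_i$. Then $P^n(y,\cdot)$ and $P^n(y',\cdot)$ share an atom, so $\|\sigma_xP^n\|<\|\sigma_x\|$. We conclude that $\sigma_x=0$ a.e., which proves both uniqueness claims.

For existence, start the chain $P$ in $\Gamma(\phi)$ and average the joint law of its position and label over time. These averages are tight by (3.2), and any weak limit is a stationary family. Finally, by Lemma 3.1, stationary families at phases $\phi_n\to\phi$ are tight and have uniformly integrable first moments. Their limits are stationary families at $\phi$, so uniqueness implies continuity. ∎

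Set $t_k:=\gamma_1+\dots+\gamma_{k-1}$, and let $(\hat\Phi,\hat V)$ be the piecewise linear path with value $(\Phi(k),V(k))$ at time $t_k$. A *limit trajectory* is a locally uniform limit on $[0,\infty)$ of shifted paths

$$
\big(\hat\Phi(s_n+\cdot)-\lfloor\hat\Phi(s_n)\rfloor,\ \hat V(s_n+\cdot)\big),\qquad s_n\to\infty ,
$$

where the integer part is taken coordinatewise.

**Theorem 3.4.** *Assume (H1)–(H3). Almost surely, $U(k)\to0$ and every sequence $s_n\to\infty$ has a subsequence which yields a limit trajectory. Every limit trajectory $(\phi,v)$ is absolutely continuous, and for a.e. $t$ there is a stationary family $\boldsymbol\pi(t)$ at $\phi(t)$ such that*

$$
\dot\phi(t)=(\rho-1)\,N\bar y(\boldsymbol\pi(t)),\qquad \dot v(t)=\bar g(\boldsymbol\pi(t))-v(t). \tag{3.3}
$$

*If (H4) also holds, then $\boldsymbol\pi(t)=\boldsymbol\pi^{\phi(t)}$ whenever $\phi(t)$ is not a wall phase.*

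**Proof.** Choose a countable set of compactly supported $C^1$ functions which is uniformly dense in $C_0(\mathbb R^d)$. Fix a sample point at which the following hold:

* the conclusions of Lemma 3.1;
* the conclusion of Lemma 3.2, for this countable set and for $h(y)=|y|^3$;
* convergence of the martingale $\sum_k\gamma_{k+1}(\varepsilon(k+1)-g_{I(k)})$.

Let $k(t)=k$ for $t_k\le t<t_{k+1}$. For $h(y)=|y|^3$, Taylor's formula and (H2) give $P_ih-h\le-2c|y|^2+C$ on $C_i$. Lemma 3.2 then yields

$$
\limsup_{s\to\infty}\int_0^T|Y(k(s+t))|^2\,dt\le CT,\qquad T>0. \tag{3.4}
$$

By (2.3), (3.4) and the Cauchy–Schwarz inequality, the shifts of $\hat\Phi$ are equicontinuous on each $[0,T]$. The path $\hat V$ is bounded and Lipschitz. The Arzelà–Ascoli theorem gives the required subsequences.

Let $s_n$ yield $(\phi,v)$, and consider the occupation measures

$$
\Lambda_i^n(dt,dy):=\mathbf 1[I(k(s_n+t))=i]\,\delta_{Y(k(s_n+t))}(dy)\,dt .
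$$

By (3.4), along a further subsequence they converge on each $[0,T]\times\mathbb R^d$, both weakly and against continuous functions of linear growth. Their time marginals add up to Lebesgue measure. The limits therefore have the form $\pi_i(t)(dy)\,dt$, with $\sum_i\pi_i(t)$ a probability measure.

For a.e. $t$, the measure $\pi_i(t)$ is carried by $\overline{C_i}$. By (2.3), the distance from $NY(k(s_n+t))-\phi(t)$ to $\mathbb Z^r$ tends to zero locally uniformly in $t$. So $\pi_i(t)$ is also carried by $\Gamma(\phi(t))$.

For $h$ in the countable set and any $a<b$, Lemma 3.2 gives

$$
\int_a^b\sum_i\int(P_ih-h)\,d\pi_i(t)\,dt=0 .
$$

Hence (2.4) holds for a.e. $t$. Now sum the recursion (2.3) for $\Phi$ and the recursion (2.1) for $V$ over a time window, and pass to the limit. This gives (3.3) in integral form. The last claim follows from Lemma 3.3(b). ∎

The phase equation is explicit when $\alpha$ is rational, the switching hyperplanes have rational normals, and (H4) holds. The wall phases then cut $\mathbb R^d$ into chambers. For $\phi$ and $\phi'$ in one chamber, translation by $N^{-1}(\phi'-\phi)$ maps $\Gamma(\phi)$ onto $\Gamma(\phi')$ and preserves labels. On each chamber, (3.3) therefore reads

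$$
\dot\phi=(\rho-1)(\phi+a),\qquad \dot v=g-v ,
$$

with vectors $a$ and $g$ which depend only on the chamber.

## 4. CONVERGENCE AND RESONANCE

Convergence holds when the phase is absent or frozen.

**Theorem 4.1.** *Assume (H1)–(H4). If $1,\alpha_1,\dots,\alpha_d$ are rationally independent, then $V(k)$ converges a.s. to a constant which does not depend on the gains. If $\gamma_k=1/k$, then $V(k)$ converges a.s. for every target.*

**Proof.** In the first case $r=0$, so there is a single stationary family, and we call it $\boldsymbol\pi$.

In the second case $\lambda_k=0$, so $\Phi(k)=\Phi(1)$ for all $k$. The measures $\Lambda_i^n$ are then carried by $[0,\infty)\times(C_i\cap\Gamma(\Phi(1)))$. By Lemma 3.3(a), the families $\boldsymbol\pi(t)$ all coincide with one family $\boldsymbol\pi$, determined by $\Phi(1)$.

In both cases, every limit trajectory solves $\dot v=\bar g(\boldsymbol\pi)-v$. Using shifts $s_n=t_{k_n}-T$, we see that every limit point of the bounded sequence $V(k)$ is within $Ce^{-T}$ of $\bar g(\boldsymbol\pi)$. Let $T\to\infty$. ∎

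For $\rho\neq 1$, the arithmetic condition cannot be weakened at any target.

**Theorem 4.2.** *Let $d\ge2$, and suppose that $1,\alpha_1,\dots,\alpha_d$ are rationally dependent. There are cones and laws satisfying (H1), (H2) and (H4), with $d'=1$, such that $V(k)$ diverges a.s. for every initial value and all gains satisfying (H3) with $\rho\ne1$.*

**Proof.** Conditions (H1), (H2) and (H4) are preserved by changes of variable in $GL_d(\mathbb Z)$. Some primitive integer vector has a rational dot product with $\alpha$, and it is the first row of a matrix in that group. We may therefore assume that $\alpha_1$ is rational.

Let $a_j\in(0,1]$ be congruent to $\alpha_j$ modulo $1$. Write $a_1=p/q$ in lowest terms, and put $M:=12+2q$. Given $\mathcal H_k$, let the coordinates of $\nu(k+1)$ be independent, with the following laws.

| | $-a_j-1$ | $-a_j$ | $M-a_j$ |
|---|---|---|---|
| $U_j(k)>0$ | $1/2$ | $1/2$ | $0$ |
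| $U_j(k)\le0$ | $1/8$ | $1/8$ | $3/4$ |

With $\beta>0$ to be chosen, let

$$
\varepsilon(k+1):=\mathbf 1\big[0<U_1(k)<\beta|U_2(k)|\big].
$$

The cones $C_i$ are the faces of the hyperplanes $u_j=0$ and $u_1=\pm\beta u_2$. Conditions (H1) and (H4) are clear, and (H2) holds for the Euclidean norm with $c=1/2$.

*Step 1: the phase winds.* Let $\boldsymbol\pi$ be a stationary family at any phase. Let $\pi_-$ be the sum of the $\pi_i$ over faces with $u_1\le0$, and put $\pi_+:=\pi-\pi_-$. These measures are carried by $\{y_1\le0\}$ and $\{y_1\ge0\}$, respectively. By (2.4) the mean step is zero. This fixes the mass $r_0$ of $\pi_-$ at a positive value which depends only on $a_1$ and $M$.

Apply (2.4) to $h(y)=((y_1+2)^-)^2$. This function vanishes before and after any step taken from $\pi_+$. For a step $\nu$ taken from $\pi_-$, put $\nu'=\min(\nu_1,3)$ and $x=(y_1+2)^-$. Then $h(y+\nu)\le(x-\nu')^2$, while $\mathbf E\nu'\ge7/4$ and $|\nu'|\le3$. So the mean increment of $h$ is at most $9-\frac72x$. It follows that $\int x\,d\pi_-\le\frac{18}7r_0$, and hence

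$$
\int y_1^-\,d\pi_-\le5r_0. \tag{4.1}
$$

Next apply (2.4) to $h(y)=(y_1^+)^2$. By convexity, its increment from $\pi_+$ is at least $-4y_1$. Its mean increment from $\pi_-$ is at least $\frac34((y_1+11)^+)^2$. Jensen's inequality and (4.1) give $4\int y_1\,d\pi_+\ge27r_0$. Together with (4.1) and Lemma 3.1, this yields

$$
\tfrac74r_0\le\int y_1\,d\pi\le C. \tag{4.2}
$$

The vector $(q,0,\dots,0)$ is a resonance, so it equals $nN$ for some integer row vector $n$. Put $\chi=n\phi$. On $\Gamma(\phi)$ we have $qy_1\in\chi+\mathbb Z$. Along a limit trajectory, (3.3) gives $\dot\chi=(\rho-1)q\int y_1\,d\pi(t)$. By (4.2), $\chi$ is strictly monotone, with speed bounded above and away from zero.

*Step 2: the output depends on the phase.* Let $s$ be the fractional part of $\chi$. If $s\ge1/2$, every point of $\Gamma(\phi)$ with $0\le y_1\le\beta|y_2|$ has $|y_2|\ge1/(2q\beta)$. Lemma 3.1 then gives

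$$
\bar g(\boldsymbol\pi)\le C_1\beta, \tag{4.3}
$$

where $C_1$ does not depend on $\beta$.

Now let $0<s<1$, and run the stationary chain attached to $\boldsymbol\pi$. By (4.1), it starts with $-10\le y_1<0$ with probability at least $r_0/2$. The step $M-a_1$ then takes its first coordinate to $(J+s)/q$, for an integer $J$ with $2q^2\le J\le qM$.

The integers $p$ and $p+q$ are coprime and $p(p+q)\le2q^2$. So $J$ is a nonnegative integer combination of them. At most $qM$ further steps, each of probability $1/2$, therefore bring the first coordinate to $s/q$. At the last of these steps, one of the two negative values of the second input coordinate leaves $|y_2|\ge1/2$. This value has conditional probability at least $1/8$. By stationarity,

$$
\pi\big(y_1=s/q,\ |y_2|\ge\tfrac12\big)\ge\delta_0:=\frac{r_0}2\cdot\frac34\cdot\frac{2^{-qM}}{8(qM+1)} .
$$

Fix $\beta$ so small that $C_1\beta<\delta_0$ and $q\beta<1$. If $0<s<q\beta/2$, the displayed event lies in the open set $\{0<y_1<\beta|y_2|\}$. Hence

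$$
\bar g(\boldsymbol\pi)\ge\delta_0. \tag{4.4}
$$

*Step 3: divergence.* Suppose that $V(k)$ converges at a sample point where Theorem 3.4 applies. Then $v$ is constant on any limit trajectory, so $\bar g(\boldsymbol\pi(t))$ is a.e. constant. By Step 1, each of (4.3) and (4.4) applies on a set of times of positive measure. This is a contradiction. ∎

## 5. THE FRANK–WOLFE ALGORITHM

Let $A$ be a matrix with columns $a_1,\dots,a_K$. Consider minimizing $\frac12|Ax|^2$, in the Euclidean norm, over the simplex with vertices $e_1,\dots,e_K$. The Frank–Wolfe algorithm with its standard step [11] is

$$
i_k\in\arg\min_i\langle a_i,Ax(k-1)\rangle,\qquad x(k)=x(k-1)+\frac2{k+1}\big(e_{i_k}-x(k-1)\big),\qquad k\ge1. \tag{5.1}
$$

This is the recursion (2.1) with $U=Ax$, $V=x$ and $\rho=1/2$. Its first step erases $x(0)$, and

$$
x(k)=\frac2{k(k+1)}\sum_{j=1}^kj\,e_{i_j},\qquad Ax(k)=\frac{2S(k)}{k(k+1)},\qquad S(k):=\sum_{j=1}^kj\,a_{i_j}. \tag{5.2}
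$$

Thus $i_{k+1}$ minimizes $\langle a_i,S(k)\rangle$. The following example decouples into two one-dimensional schemes of the type studied in [13].

**Theorem 5.1.** *Let*

$$
A=\begin{bmatrix}1&-1&1&-1\\3&3&-1&-1\end{bmatrix}.
$$

*For every initial point and every way of breaking ties, the iterates (5.1) satisfy*

$$
\liminf_kx_1(k)=\frac1{40},\qquad\limsup_kx_1(k)=\frac9{40}.
$$

**Proof.** The columns form the product set $\{1,-1\}\times\{3,-1\}$, so their two entries are chosen separately. By induction, $S_1(k)=\pm(-1)^k\lceil k/2\rceil$ with a fixed sign. The first entry of $a_{i_k}$ therefore alternates with $k$.

Call $k$ *long* if the second entry of $a_{i_k}$ is $3$. The first long time is $1$ or $2$. At a long time $k$, the value $s:=S_2(k-1)$ lies in $[-(k-1),0]$. Hence

$$
S_2(k)=s+3k>0,\qquad S_2(k+1)=s+2k-1>0,\qquad S_2(k+2)=s+k-3\ge-2 .
$$

If $s+k-3>0$, the next long time is $k+4$, and $s$ is replaced by $s-6$. If $s+k-3<0$, the next long time is $k+3$, and the new value of $s$ lies in $[-2,0]$. If $s+k-3=0$, one of these two outcomes occurs.

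Each gap of length four reduces $s+k-3$ by $2$. So there are infinitely many gaps of length three. Let $k_1<k_2<\dots$ be the long times which end them. After $k_l$ there are $k_l/2+O(1)$ consecutive gaps of length four, so

$$
k_{l+1}=3k_l+O(1).
$$

The long times in $[k_l,k_{l+1})$ have a common parity, which alternates with $l$. In every other one of these intervals, all long times use the column $a_1$. In the remaining intervals, none does. The long times in the interval add up to $k_l^2+O(k_l)$, so (5.2) gives

$$
x_1(k_{l+1})=\tfrac19x_1(k_l)+\tfrac29b_l+o(1),
$$

where $b_l$ alternates between $0$ and $1$. The two limit points of this sequence are $1/40$ and $9/40$. Between $k_l$ and $k_{l+1}$, the iterate $x_1(k)$ moves monotonically toward $b_l/4$, up to an error $o(1)$. ∎

The factor $3$ is the one predicted by the phase equation. Off the walls, the second coordinate of $Y$ cycles through $\phi-1,\phi,\phi+1,\phi+2$, where $0<\phi<1$. Then $\dot\phi=-\frac12(\phi+\frac12)$, and a revolution takes time $2\log3$. Since $t_k=2\log k+O(1)$, this multiplies $k$ by $3$.

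We next show that the phase can carry out arbitrary computations. A *program* consists of

* a finite set of nodes, with an initial node $z_1$;
* for each node $z$, a nonempty set of successors other than $z$;
* for each node $z$, an increment $b_z\in\mathbb Z^m$ and a test vector $t_z\in\mathbb Z^m$.

A *run* is a sequence $z_1,z_2,\dots$ in which $z_{\ell+1}$ minimizes $\langle t_z,R_\ell\rangle$ among the successors $z$ of $z_\ell$. Here $R_\ell:=b_{z_1}+\dots+b_{z_\ell}$ is the vector of *registers*.

**Lemma 5.2.** *From a program one can compute an integer matrix $A$ with the following property. It has a starting column, two columns $[z,1]$ and $[z,2]$ for each node $z$, and a column $[z\to z']$ for each successor $z'$ of $z$. If (5.1) uses the starting column at its first step, then $Ax(k)\to0$, and there is a run such that steps $3\ell-1$, $3\ell$, $3\ell+1$ use the columns*

$$
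[z_\ell,1],\qquad[z_\ell,2],\qquad[z_\ell\to z_{\ell+1}],\qquad \ell=1,2,\dots
$$

**Proof.** Give each node $z$ its own block of three coordinates. Let $u_{z,1},u_{z,2},u_{z,3}$ equal $(2,-1,-1)$, $(-1,2,-1)$, $(-1,-1,2)$ in that block and zero elsewhere. They add up to zero, their squared norms are $6$, and their mutual inner products are $-3$.

Append $m$ register coordinates. Put $B=\max_z(|t_z|+|b_z|)$, take an integer $L>2B$, and define

$$
p_{z,1}=(Lu_{z,1},\,t_z),\qquad p_{z,2}=(Lu_{z,2},\,-t_z-b_z),\qquad p_{z,3}=(Lu_{z,3},\,0).
$$

These three points add up to $(0,-b_z)$. The starting column is $p_{z_1,1}$. The other columns are

$$
[z,1]=p_{z,2}-p_{z,1},\qquad[z,2]=p_{z,3}-p_{z,2},\qquad[z\to z']=p_{z',1}-p_{z,3}.
$$

Suppose that the first $k$ steps are as claimed. Let $p(j)$ be the sum of the first $j$ columns used, so that $p(j)$ moves through the points $p_{z_\ell,1},p_{z_\ell,2},p_{z_\ell,3}$. Summation by parts gives $S(k)=kp(k)-\sum_{j<k}p(j)$. With $z=z_\ell$ and $R_0=0$, this reads

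$$
S(k)=\begin{cases}kp_{z,1}+(0,R_{\ell-1}),&k=3\ell-2,\\ kp_{z,2}-p_{z,1}+(0,R_{\ell-1}),&k=3\ell-1,\\ (k+1)p_{z,3}+(0,R_\ell),&k=3\ell.\end{cases} \tag{5.3}
$$

The table gives the contribution of the node blocks to $\langle a_i,S(k)\rangle$, divided by $L^2$. The starting column counts as entering $z_1$.

| | $[z,1]$ | $[z,2]$ | leaving $z$ | entering $z$ | other |
|---|---|---|---|---|---|
| $k=3\ell-2$ | $-9k$ | $0$ | $3k$ | $6k$ | $0$ |
| $k=3\ell-1$ | $9k+9$ | $-9k$ | $3k-3$ | $-3k-6$ | $0$ |
| $k=3\ell$ | $0$ | $9(k+1)$ | $-6(k+1)$ | $-3(k+1)$ | $0$ |

In each row, the intended entry is the smallest by a margin of at least $3k$. In the second row this uses $k\ge2$.

The register part of $S(k)$ has norm at most $2kB$, and that of any column has norm at most $2B$. So the registers change a comparison by at most $8kB^2<3kL^2$, and the next column is of the intended type. When $k=3\ell$, the registers contribute exactly $\langle t_{z'},R_\ell\rangle$ for the column $[z\to z']$. The successor is therefore chosen as in a run. This completes the induction.

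Finally, $S(k)=O(k)$, so $Ax(k)\to0$ by (5.2). ∎

**Theorem 5.3.** *Consider (5.1) for an integer matrix $A$, with the first vertex $i_1$ prescribed.*

*(a) No algorithm decides from $(A,i_1)$ whether $x(k)$ converges. This remains true for instances in which no tie occurs and $Ax(k)\to0$.*

*(b) Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $f(w)=-w$ outside some ball, and let $\Psi_t$ be the flow of $\dot w=f(w)$. For all $T,\delta>0$, there are $A$, $i_1$ and a linear map $\Pi$ such that, however ties are broken, $Ax(k)\to0$ and*

$$
\limsup_{k\to\infty}\ \max_{k\le j\le e^Tk}\big|\Pi x(j)-\Psi_{\log(j/k)}(\Pi x(k))\big|\le\delta .
$$

**Proof.** (a) Any counter machine can be written as a program with a unique run, using a bounded number of nodes per instruction. A counter with value $h\ge0$ is stored as the register value $2h-1$, and the initial node sets the registers to $-1$. Increments and decrements add $\pm2$. A zero test is a node with two auxiliary successors, whose test vectors are plus and minus the corresponding unit vector. No tie occurs, since the register is odd. Idle nodes remove self-loops.

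It is undecidable whether a two-counter machine $\mathcal M$, started with empty counters, halts [14]. Given $\mathcal M$, form a machine with two more counters $X$ and $X'$, which sets $X=1$ and then alternates between two stages:

* In an odd stage, while $X>0$, it subtracts $1$ from $X$ and adds $2$ to $X'$.
* In an even stage, it does the same with $X$ and $X'$ exchanged.

After each pass through either loop, it executes one instruction of $\mathcal M$. Odd and even stages use disjoint sets of nodes. If $\mathcal M$ halts, the machine enters an idle loop. Apply Lemma 5.2 to the resulting program.

If $\mathcal M$ halts, the sequence $i_k$ is eventually periodic, and $x(k)$ converges by (5.2).

Suppose that $\mathcal M$ does not halt. The $l$-th stage has $2^{l-1}$ passes, each of bounded length. It therefore occupies an interval of steps $(k,k']$ with $k'/k$ bounded away from $1$. Let $\omega(k)$ be the total weight which $x(k)$ gives to the columns $[z,1]$, $[z,2]$, $[z\to z']$ with $z$ an odd-stage node. By (5.2),

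$$
\omega(k')=\theta\,\omega(k)+(1-\theta)\,\mathbf 1[l\text{ is odd}],\qquad\theta=\frac{k(k+1)}{k'(k'+1)} .
$$

Since $\theta$ is bounded away from $1$, a limit of $\omega(k)$ would have to equal both $0$ and $1$. So $x(k)$ converges if and only if $\mathcal M$ halts.

(b) The function $F(w):=f(w)+w$ is bounded and Lipschitz. Let $\mathcal B$ be the closed ball about the origin of radius $1+\sup|F|$, and fix $0<\eta<1$. Choose a finite set $\mathcal G$ of rational points which is $\eta$-dense in $\mathcal B$. For each $y\in\mathcal G$, choose a rational vector $b(y)$ within $\eta$ of $F(y)$.

Take two copies of $\mathcal G$ as nodes. The successors of a node are all nodes of the other copy, and the initial node is arbitrary. With $Q$ a common denominator, give the node $y$ the increment $Q(b(y),1)$ and the test vector $Q(-2y,|y|^2)$.

Along a run $y_1,y_2,\dots$ we have $R_\ell=Q\ell(w_\ell,1)$, where $w_\ell\in\mathcal B$ is the mean of $b(y_1),\dots,b(y_\ell)$. The test at $y$ equals $Q^2\ell(|y-w_\ell|^2-|w_\ell|^2)$. Hence $y_{\ell+1}$ is a point of $\mathcal G$ nearest to $w_\ell$, and

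$$
w_{\ell+1}=w_\ell+\frac{f(w_\ell)+O(\eta)}{\ell+1}, \tag{5.4}
$$

where the implied constant depends only on $f$.

Take $A$ from Lemma 5.2. Let $\Pi$ send the vertices for the columns $[y,1]$, $[y,2]$ and $[y\to y']$ to $y+\frac12f(y)$, and the starting vertex to $0$. Then $o_\ell:=\Pi x(3\ell+1)$ satisfies

$$
o_{\ell+1}=o_\ell+\frac2{\ell+1}\Big(w_\ell+\tfrac12f(w_\ell)+O(\eta)-o_\ell\Big)+O(\ell^{-2}).
$$

Subtracting (5.4), we get

$$
o_{\ell+1}-w_{\ell+1}=\Big(1-\frac2{\ell+1}\Big)(o_\ell-w_\ell)+\frac{O(\eta)}{\ell+1}+O(\ell^{-2}).
$$

Therefore $\limsup_\ell|o_\ell-w_\ell|=O(\eta)$.

Equation (5.4) is an Euler scheme for $\Psi$ in the time $\log\ell$, with its vector field perturbed by $O(\eta)$. Also, consecutive values of $\Pi x(k)$ differ by $O(1/k)$. By Gronwall's inequality, the upper limit in (b) is at most $C\eta$, where $C$ depends only on $f$ and $T$. Choose $\eta\le\delta/C$. ∎

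Any Lipschitz field on a bounded region extends to a field of the form required in (b). The approximation there has a fixed accuracy, and the matrix depends on $T$ and $\delta$.

## 6. REFERENCES

[1] F. Bach, S. Lacoste-Julien and G. Obozinski, "On the equivalence between herding and conditional gradient algorithms," in *Proceedings of the 29th International Conference on Machine Learning* (2012).

[2] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization* **44** (2005), pp. 328–348.

[3] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics* **6** (1956), pp. 1–8.

[4] J. Bolte, C. W. Combettes and E. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge," *Mathematics of Operations Research* **49** (2024).

[5] V. S. Borkar, "Stochastic gradient descent with discontinuity across a manifold," arXiv:2608.07618 (2026).

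[6] V. S. Borkar and D. A. Shah, "Remarks on differential inclusion limits of stochastic approximation," arXiv:2303.04558 (2023).

[7] J.-P. Conze, S. Janson and A. Öberg, "Frege's election method: discrepancy, invariant polygons and Farey geometry," arXiv:2611.13996 (2026).

[8] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press (1995).

[9] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Mathematics of Operations Research* **27** (2002), pp. 272–293.

[10] P. J. Hunt and T. G. Kurtz, "Large loss networks," *Stochastic Processes and their Applications* **53** (1994), pp. 363–378.

[11] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," in *Proceedings of the 30th International Conference on Machine Learning* (2013), pp. 427–435.

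[12] M. R. Jeffrey, G. Kafanas and D. J. W. Simpson, "Jitter in piecewise-smooth dynamical systems with intersecting discontinuity surfaces," *International Journal of Bifurcation and Chaos* **28** (2018).

[13] D.-J. Ma and A. M. Makowski, "On the convergence and ODE limit of a two-dimensional stochastic approximation," Technical Report TR 93-5, Institute for Systems Research, University of Maryland (1993).

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall (1967).

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press (1971), pp. 233–257.

[16] V. Vysotsky, "Stationary switching random walks," arXiv:2403.04620 (2024).
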